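# SKETCH AND REPLAY: A TIGHT MEMORY–QUERY TRADEOFF FOR COARSE–FINE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace optimizers split the gradient into a large coarse component and a small fine residual. For $d$ parameters, an explicit basis of a general $r$-dimensional coarse space occupies $r$ full vectors. We determine the cost of keeping fewer. Consider a convex loss whose gradients have norm at most $G$ and lie within $\sigma$ of an unknown $r$-dimensional subspace. Let $\kappa=(\sigma R/\varepsilon)^2$, where $R$ is the initial distance and $\varepsilon$ the target accuracy. For large $G$ and $d$, we prove that the optimal number of gradient queries with the memory of $K\le r$ vectors is
$$\widetilde\Theta\big(r+r\,(\kappa r/K)^{1/3}\big)\qquad\text{whenever }\kappa\le\sqrt{r/K}.$$
The upper bound is attained by **Sketch and Replay**, which solves the coarse problem from random sketches and rebuilds full updates by repeating its queries. A constant number of vectors already makes the dependence on $G$ polylogarithmic. The lower bound holds for every randomized optimizer, however it encodes its state.

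## 1 INTRODUCTION

Optimizer state accounts for much of the memory used in training. One way to economize is to exploit the concentration of gradients near a small subspace (Gur-Ari et al., 2018). GaLore (Zhao et al., 2024) keeps adaptive statistics only in such a subspace. OrthVMS (Anonymous, 2026) calls it the coarse space and adds a step in its orthogonal complement, scaled by the energy of the residual.

The OrthVMS paper asks whether an optimizer can make full use of both spaces with little memory. Its stationarity bound concerns one update rule and does not say how much memory the task requires. An answer needs a lower bound that covers quantization, sketching, recomputation, and every other way of compressing the state.

Two baselines frame the problem. The subgradient method stores one vector, but the large coarse component slows it to $(GR/\varepsilon)^2$ steps. A cutting-plane method in the coarse space depends only logarithmically on $G$, but a basis of that space takes $r$ vectors. We therefore ask:

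*How many gradient queries are needed when the optimizer cannot afford to store the coarse basis?*

Table 1: Memory and queries at accuracy $\varepsilon=\sigma R$, up to logarithmic factors.

| Method | Memory (vectors) | Queries |
|---|---|---|
| Subgradient method | $1$ | $(G/\sigma)^2$ |
| Sketch and Replay, $K=1$ | $1$ | $r^{4/3}$ |
| Sketch and Replay, $1\le K\le r$ | $K$ | $r^{4/3}K^{-1/3}$ |
| Any randomized optimizer | $K$ | at least $r^{4/3}K^{-1/3}$ |

We make three contributions, summarized in Table 1.

- **Coarse correction without a basis.** With the memory of $K$ vectors, $\widetilde O(r(1+\kappa+(\kappa r/K)^{1/3}))$ queries suffice for every $\kappa$.
- **A matching lower bound.** For $\kappa\le\sqrt{r/K}$, no randomized optimizer improves on this by more than logarithmic factors. We know of no earlier bounds for convex minimization in this model that meet along a whole polynomial range of memory budgets.
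- **A role for the residual energy.** For $1/r\le\kappa\le1$, the optimal count of $\widetilde O(r)$ queries requires $\widetilde\Theta(\kappa rd)$ bits. The energy $\sigma^2$ of the *fine* residual thus determines how far the *coarse* basis can be compressed.

## 2 RELATED WORK

**Low-dimensional gradient structure.** Our assumption is the restricted Lipschitz condition of Li et al. (2022). Sketchy (Feinberg et al., 2023) maintains a low-rank preconditioner, and Gladin (2026) runs a cutting-plane method in a basis that grows as directions are discovered. Both store their directions explicitly. Random embeddings (Wang et al., 2016) avoid a basis when the objective is constant along the fine space. When $\sigma>0$, the fine displacement they introduce has a cost, and this cost produces our tradeoff.

**Memory–query tradeoffs.** Woodworth & Srebro (2019) posed the problem for general convex functions. Marsden et al. (2022) proved that optimal query complexity requires superlinear memory. Blanchard et al. (2023), Chen & Peng (2023), and Menart et al. (2026) strengthened this result. Applied to an $r$-dimensional problem, these bounds concern memory below about $r^2$ bits. Ours extends to about $rd$ bits for arbitrarily large $d$.

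**Techniques.** As in Marsden et al. (2022), our hard function combines a Nemirovski chain with a penalty enforcing orthogonality to hidden vectors. We add a wall in the spirit of Bubeck et al. (2019) and mix each link with a fresh combination of the hidden vectors. Our algorithm draws on the center-of-gravity method (Levin, 1965), accuracy certificates (Nemirovski et al., 2010), and accelerated level methods (Lan, 2015). Its outer exponent is that of ball-oracle acceleration (Carmon et al., 2020). The sketch correction is analogous to the Onsager term of Donoho et al. (2009), and its analysis uses the concentration and net argument of Milman (1971).

## 3 PRELIMINARIES

Vector norms are Euclidean and matrix norms are spectral. The letters $c,C$ denote positive absolute constants.

### 3.1 COARSE AND FINE SCALES

Fix $0<\sigma\le G$ and $0<\varepsilon\le GR$. Let $\mathcal F$ consist of the convex functions $f:\mathbb R^d\to\mathbb R$ that satisfy $|f(0)|\le GR$, have a minimizer $x_*$ with $\|x_*\|\le R$, and obey the following assumption.

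**Assumption 1 (Scale separation).** There is an orthogonal projector $\Pi^c$ of rank at most $r$ such that, with $\Pi^f=I-\Pi^c$, every subgradient $g$ satisfies $\|g\|\le G$ and $\|\Pi^fg\|\le\sigma$.

The optimizer knows the numerical parameters but not $\Pi^c$. Write
$$f_*=f(x_*),\qquad \kappa=(\sigma R/\varepsilon)^2,\qquad \Lambda=\log(3rGR/\varepsilon).$$
Tildes hide powers of $\Lambda$.

### 3.2 OPTIMIZERS WITH BOUNDED STATE

A query at any $x\in\mathbb R^d$ returns $f(x)$ and $g(x)$, where $g$ is a fixed measurable selection of subgradients. An *$M$-bit optimizer* retains only a state in $\{0,1\}^M$ between queries, including any iterates it keeps. Its queries and output are measurable functions of the state. The next state is a measurable function of the old state and the answer. All these maps may depend on the step number and on a read-only random string, which is not charged to memory.

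The optimizer *solves* $\mathcal F$ if, for every $f\in\mathcal F$ and every selection $g$, its output satisfies $f(\hat x)\le f_*+\varepsilon$ with probability at least $2/3$.

### 3.3 TWO STANDARD FACTS

**Gaussian concentration.** If $Z$ is standard Gaussian and $\psi$ is 1-Lipschitz, then $\Pr[\psi(Z)\ge\mathbb E\psi(Z)+t]\le e^{-t^2/2}$.

**Grünbaum's inequality.** Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ (Lovász & Vempala, 2007).

## 4 METHOD

The method works in rounds. Each round explores the coarse space through a random sketch, and then repeats its queries to assemble full vectors.

### 4.1 PROBING THE COARSE SPACE

Increasing $\sigma$ if necessary, assume $\kappa\ge1/r$. This changes our bound by at most a constant factor. Set
$$m=\Big\lfloor\frac{c_0Kd}{r\Lambda}\Big\rfloor,\qquad p=\frac md,\qquad b=\log\frac{3G}{\sigma\sqrt p},$$
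$$s=\frac{\varepsilon}{4\sigma},\qquad \rho=\frac s2,\qquad \eta=3\sigma\sqrt{pb},\qquad \delta=\rho\eta,\qquad a=\frac{\rho\sqrt p}{8}.$$
For a small absolute constant $c_0$, we have $1\le b=O(\Lambda)$ and $1200\sqrt{pb}\le1$. Let $\Xi$ be a $(\rho\sigma\sqrt p/G)$-net inside the ball of radius $\rho$ in $\mathbb R^m$, with $|\Xi|\le e^{mb}$.

A round has a center $y$. It reads from the random string a fresh matrix $S=[S_0,S_1]\in\mathbb R^{d\times(1+m)}$ with independent $N(0,1/d)$ entries. To *probe* a point $\xi\in\mathbb R^m$ with $\|\xi\|\le\rho$, take its nearest point $\tilde\xi\in\Xi$ and compute
$$\zeta=(\zeta_0,\tilde\xi),\quad \zeta_0=\sqrt{s^2-\|\tilde\xi\|^2},\quad X=y+S\zeta,\quad g=g(X),\quad h=S_1^\top g-\frac{\langle S_0,g\rangle}{\zeta_0}\,\tilde\xi. \tag{1}$$
The sketch $h$ is rounded to accuracy $\eta$ and stored.

The coordinate $\zeta_0$ makes $\|\zeta\|=s$ for every probe. The unwanted fine displacement then acts like a single smoothing of $f$. The second term of $h$ removes the part of the gradient aligned with that displacement.

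### 4.2 COARSE SOLVE AND REPLAY

Put
$$\Delta=72\delta,\qquad D=1+r\log(3+9G\rho/\Delta),\qquad E=\lceil4D\rceil+1,\qquad \tau^2=\rho^2/(2E).$$
Write $\mathcal N_\mu=N(\mu,\tau^2I_m)$. After $t\ge0$ probes, define
$$\phi_t(\xi)=\max\Big\{0,\ \max_{i\le t}\langle h_i,\xi-\xi_i\rangle+\Delta\Big\},\qquad Z_t=\int e^{-2E\phi_t/\Delta}\,d\mathcal N_0. \tag{2}$$
While $Z_t>e^{-E}$, probe the mean $\xi_{t+1}$ of the probability measure $\pi_t\propto e^{-2E\phi_t/\Delta}\mathcal N_0$.

Lemma A.2 shows that this stops after $O(r\Lambda)$ probes. It also supplies coefficients $c_{ij}$ and weights $\omega_j$ that depend only on the sketches. Let $i$ minimize $f(X_i)$. The round repeats its queries, accumulates two sums, and returns
$$v=f(X_i),\qquad x^+=y-p\sum_jc_{ij}g_j,\qquad \bar g=\sum_j\omega_jg_j. \tag{3}$$
Both sums use full gradients, so the updates include the fine residual.

### 4.3 ALGORITHM

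Let $\bar\delta=400\delta$ and $\theta=\max\{1200\sqrt{pb},\ \min\{1,(p/\kappa)^{1/3}\}\}$. Set
$$n_1=\lceil\theta^{-1}\log(8GR/\varepsilon)\rceil,\qquad n_0=\lfloor2(R\theta/a)^2\rfloor+1.$$

**Algorithm 1** Sketch and Replay

1. Set $\ell_-=f(0)-GR$ and $\ell_+=f(0)$.
2. Set $\ell=(\ell_-+\ell_+)/2$, $x=z=0$, and $V=f(0)+\varepsilon/4$.
3. Repeat until there have been $n_1$ descent steps or $n_0$ null steps:
   - Run a round at $y=(1-\theta)x+\theta z$.
   - If $v\le(1-\theta)V+\theta\ell+\bar\delta$, take a *descent step*: $x\leftarrow x^+$ and $V\leftarrow v+\bar\delta$.
   - Otherwise take a *null step*: $z\leftarrow z-(a/\theta)\,\bar g/\|\bar g\|$, with no move if $\bar g=0$.
4. If there were $n_1$ descent steps, set $\ell_+=\ell$. Otherwise set $\ell_-=\ell$.
5. If $\ell_+-\ell_->\varepsilon/8$, return to step 2. Otherwise output the best point queried.

### 4.4 MEMORY COST

The state contains five full vectors: $x$, $z$, the two sums, and the best point. It also contains $O(r\Lambda)$ scalars and $O(r\Lambda)$ sketches of length $m$. Appendix A.3 shows that $O(\Lambda)$ bits per coordinate suffice. The total is $O(Kd\Lambda)$ bits.

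## 5 CONVERGENCE ANALYSIS

**Theorem 1 (Upper bound).** *Let $1\le K\le r$ and $d\ge(3rGR/\varepsilon)^C$. Algorithm 1 solves $\mathcal F$ with $O(Kd\Lambda)$ bits and*
$$O\Big(\Lambda^4\,r\,\big[1+\kappa+(\kappa r/K)^{1/3}\big]\Big)$$
*queries.*

A probe can afford a fine displacement of about $\varepsilon/\sigma$. Within that budget, a sketch of relative size $K/r$ reaches a coarse distance $a\approx(\varepsilon/\sigma)\sqrt{K/r}$. Acceleration then gives about $(R/a)^{2/3}=(\kappa r/K)^{1/3}$ rounds. The proof is in Appendices A.1–A.3.

## 6 OPTIMALITY

**Theorem 2 (Lower bound).** *Let $1\le K\le r$, $\kappa\le\sqrt{r/K}$, $GR/\varepsilon\ge8r^3$, and $d\ge(2r)^C$. Every optimizer with at most $Kd$ bits that solves $\mathcal F$ makes at least*
$$c\,r\,\big[1+(\kappa r/K)^{1/3}\big]$$
*queries in the worst case.*

The hard function reveals useful directions one at a time. Each arrives mixed with a fresh random combination of $\Theta(r)$ heavily penalized vectors. To advance, the optimizer must remove that combination. Its memory was written before the combination was drawn, so it must reread a constant fraction of the penalized vectors. The proof is in Appendices A.4 and A.5.

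The condition $\kappa\le\sqrt{r/K}$ is equivalent to $\kappa\le(\kappa r/K)^{1/3}$. Hence Theorems 1 and 2 agree up to powers of $\Lambda$ throughout their common range. At $\varepsilon=\sigma R$, the optimal query count $T$ and memory $M$ satisfy
$$T^3M=\widetilde\Theta(r^4d)\qquad\text{for }Cd\Lambda\le M\le rd.$$

## 7 LIMITATIONS AND FUTURE WORK

The results concern convex losses, exact oracles, a fixed coarse space, and high dimension. We count queries and persistent bits, but not arithmetic or temporary workspace. The optimal tradeoff for $\kappa>\sqrt{r/K}$ remains open.

The lower bound uses general coarse spaces. Those of OrthVMS have a product structure across matrix columns, which makes their bases cheaper to store. The best tradeoff for that subclass, and for stochastic gradients, is not determined here.

## 8 CONCLUSION

An optimizer can exploit a coarse space without storing its basis. In the range we characterize, the loss in speed is the cube root of the memory deficit $\kappa r/K$, and no encoding of the state avoids it.

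## A THEORETICAL RESULTS

### A.1 ACCURACY OF THE PROBES

For the analysis, let $Z\sim N(0,s^2I_d/d)$ and define
$$f_s(x)=\mathbb Ef(x+\Pi^fZ),\qquad F(x)=\min\{f_s(x+u):u=\Pi^cu,\ \|u\|\le a\}.$$
Both functions are convex and $G$-Lipschitz, and both are $\sigma$-Lipschitz along the fine space. Also $F\le f_s\le f+\sigma s=f+\varepsilon/4$.

**Lemma A.1 (Uniform probe estimates).** *Fix $y,q\in\mathbb R^d$ independently of $S$. With probability $1-O(r^2G^2/(\sigma^2m))$,*
$$\|\Pi^cS_1S_1^\top\Pi^c-p\Pi^c\|\le\frac{p\sigma}{2G}, \tag{A.1}$$
*and every probe $\xi$ satisfies $\|S\zeta\|\le3s$ and*
$$\|h-S_1^\top\Pi^cg\|\le4\eta, \tag{A.2}$$
$$f_s(y+\Pi^cS_1\xi)\le f(X)+4\delta, \tag{A.3}$$
$$f_s(q)\ge f(X)+\langle g,\ q-y-\Pi^cS_1\xi\rangle-4\delta. \tag{A.4}$$

*Proof.* The matrix in (A.1) has expected squared Frobenius norm at most $r(r+1)p^2/m$. Also $\mathbb E\|\Pi^cS_0\|^2\le pr/m$. Markov's inequality gives (A.1) and $\|\Pi^cS_0\|\le\sigma\sqrt p/G$ with the stated probability. In particular,
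$$\tfrac12\sqrt p\,\|u\|\le\|S_1^\top u\|\le2\sqrt p\,\|u\|\qquad\text{for }u=\Pi^cu. \tag{A.5}$$
Using $\zeta_0\le2\rho$ and the accuracy of the net, we obtain
$$\|\Pi^c(S\zeta-S_1\xi)\|\le4\rho\sigma\sqrt p/G\le2\delta/G. \tag{A.6}$$

Now fix $\tilde\xi\in\Xi$. The vector $S\zeta$ has the law of $Z$, and its coarse and fine parts are independent. Since $2\delta=3\sigma s\sqrt{mb/d}$, Gaussian concentration shows that each of
$$f_s(y+\Pi^cS\zeta)\le f(X)+2\delta,\qquad f(q+\Pi^fS\zeta)\le f_s(q)+2\delta \tag{A.7}$$
fails with probability at most $e^{-4mb}$. The bound $\|S\zeta\|\le3s$ fails with probability at most $e^{-2d}\le e^{-2mb}$.

Decompose $S^\top\Pi^fg=\mu\zeta+e$ with $e\perp\zeta$. The gradient $g$ is a function of $S\zeta$, which is independent of the restriction of $S$ to $\zeta^\perp$. Given $S\zeta$, the vector $e$ is therefore a centered isotropic Gaussian in $m$ dimensions, with coordinate variance at most $\sigma^2/d$. Hence
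$$\|e\|\le\sigma(\sqrt m+2\sqrt{mb})/\sqrt d\le\eta$$
except with probability $e^{-2mb}$. By a union bound, these four estimates hold on all of $\Xi$ except with probability $4e^{-m}$.

Write $e=(e_0,e_1)$. The terms containing $\mu$ cancel in (1), so before rounding,
$$h-S_1^\top\Pi^cg=e_1-\big(e_0+\langle S_0,\Pi^cg\rangle\big)\tilde\xi/\zeta_0.$$
Since $\|\tilde\xi\|\le\zeta_0$, this has norm at most $3\eta$. Rounding gives (A.2).

The first inequality in (A.7), together with (A.6), gives (A.3). Finally, convexity gives
$$f(q+\Pi^fS\zeta)\ge f(X)+\langle g,\ q-y-\Pi^cS\zeta\rangle.$$
Combining this with (A.6) and the second inequality in (A.7) proves (A.4). □

### A.2 THE COARSE SOLVE

**Lemma A.2 (Bounded coefficients and a certificate).** *On the event of Lemma A.1, procedure (2) stops after $N\le3E=O(r\Lambda)$ probes, all with $\|\xi_i\|\le\rho$. Moreover,*
$$\xi_i=-\sum_{j<i}c_{ij}h_j,\qquad c_{ij}\ge0,\qquad\sum_jc_{ij}\le\rho^2/\Delta, \tag{A.8}$$
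*and some probability vector $\omega$ satisfies*
$$\sum_i\omega_i\langle h_i,\xi_i\rangle+\frac\rho2\Big\|\sum_i\omega_ih_i\Big\|\le5\Delta. \tag{A.9}$$

*Proof.* While $Z_t>e^{-E}$, the density of $\pi_t$ relative to $\mathcal N_0$ is at most $e^E$. The variational formula for relative entropy, tested on linear functions, gives
$$\frac{\|\xi_{t+1}\|^2}{2\tau^2}\le\mathrm{KL}(\pi_t\,\|\,\mathcal N_0)\le E.$$
Thus $\|\xi_{t+1}\|\le\rho$. Integration by parts gives $\xi_{t+1}=-(\rho^2/\Delta)\,\mathbb E_{\pi_t}\nabla\phi_t$. Almost everywhere, $\nabla\phi_t\in\{0,h_1,\dots,h_t\}$. This proves (A.8).

The measure $\pi_t$ is log-concave, so the set $\{\xi:\langle h_{t+1},\xi-\xi_{t+1}\rangle\ge0\}$ has $\pi_t$-measure at least $1/e$. On that set, $\phi_{t+1}\ge\Delta$. Hence
$$Z_{t+1}\le(1-1/e)Z_t+e^{-2E},\qquad\text{and so}\qquad Z_t\le(1-1/e)^t+e^{1-2E}.$$
The last expression is at most $e^{-E}$ at $t=3E$.

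Suppose that (A.9) fails for every $\omega$. By the minimax theorem, some $\xi^\circ$ with $\|\xi^\circ\|\le\rho/2$ satisfies $\langle h_i,\xi_i-\xi^\circ\rangle>5\Delta$ for all $i$.

Let $\mathcal V=\operatorname{range}(S_1^\top\Pi^c)$, which has dimension at most $r$. By (A.2) and (A.5), we have $\|h_i\|\le3G$ and $\operatorname{dist}(h_i,\mathcal V)\le4\eta\le\Delta/\rho$. Draw an independent $Y\sim\mathcal N_0$ and split it as $Y'+Y''$ along $\mathcal V$ and $\mathcal V^\perp$.

Since $\tau\sqrt r\le\rho$, bounding the coordinates of $Y'$ separately gives
$$\Pr[\|Y'\|\le\Delta/(3G)]\ge(3+9G\rho/\Delta)^{-r}.$$
Each $\langle h_i,Y''\rangle$ has variance at most $\Delta^2/(2E)$. By Chebyshev's inequality and $N\le3E$, all of them are at most $3\Delta$ with probability at least $5/6$.

These two events are independent, and together they imply $\phi_N(\xi^\circ+Y)=0$. The set $B=\{\phi_N=0\}$ therefore has $\mathcal N_{\xi^\circ}(B)\ge e^{-D}$. By Cauchy–Schwarz,
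$$Z_N\ge\mathcal N_0(B)\ge\mathcal N_{\xi^\circ}(B)^2e^{-\|\xi^\circ\|^2/\tau^2}\ge e^{-2D-E/2}>e^{-E}.$$
This contradicts the stopping rule. □

**Lemma A.3 (One round).** *Fix $y,q$ independently of $S$. With the probability stated in Lemma A.1, the outputs (3) satisfy*
$$F(x^+)\le v+5\delta,\qquad F(q)\ge v+\langle\bar g,q-y\rangle+a\|\bar g\|-371\delta. \tag{A.10}$$

*Proof.* Let $u$ attain the minimum defining $F(q)$, and apply Lemma A.1 with $q+u$ in place of $q$. By (A.8),
$$y+\Pi^cS_1\xi_i-x^+=\sum_jc_{ij}\big(pg_j-\Pi^cS_1h_j\big).$$
By (A.1), (A.2), and (A.5), the coarse part of each bracket has norm at most $p\sigma/2+8\sqrt p\,\eta\le9\sqrt p\,\eta$. The coarse part of the sum therefore has norm at most $9\sqrt p\,\eta\rho^2/\Delta=a$. Its fine part has norm at most $p\sigma\rho^2/\Delta\le\delta/\sigma$. Together with (A.3), this gives the first inequality.

For the second, (A.2), (A.9), and (A.5) give
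$$\sum_j\omega_j\langle g_j,\Pi^cS_1\xi_j\rangle\le5\Delta+4\delta-\frac\rho2\Big(\frac{\sqrt p}2\|\Pi^c\bar g\|-4\eta\Big)=366\delta-2a\|\Pi^c\bar g\|.$$
Average (A.4) with weights $\omega_j$. Using $f(X_j)\ge v$ and $\langle\bar g,u\rangle\ge-a\|\Pi^c\bar g\|$, we get
$$F(q)\ge v+\langle\bar g,q-y\rangle+a\|\Pi^c\bar g\|-370\delta.$$
Since $a\|\Pi^f\bar g\|\le a\sigma\le\delta$, the claim follows. □

### A.3 PROOF OF THEOREM 1

**Query count.** Since $a=R\sqrt{p/\kappa}/64$, the definition of $\theta$ gives
$$n_1=O\big(\Lambda(1+(\kappa/p)^{1/3})\big),\qquad n_0=O\big(1+\kappa b+(\kappa/p)^{1/3}\big).$$
There are $O(\Lambda)$ trial levels and $O(r\Lambda)$ queries per round. Substituting $1/p=O(r\Lambda/K)$ gives the stated count.

In each round, apply Lemma A.3 with $q=(1-\theta)x+\theta x_*$. This point is determined before $S$ is read. There are $e^{O(\Lambda)}$ rounds, so for $d\ge e^{C\Lambda}$ all applications succeed with probability at least $2/3$. We work on this event.

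**Precision.** Measure points in units of $R$, gradients in units of $G$, and values in units of $\varepsilon$. Each round moves the points by at most $e^{O(\Lambda)}$, so every stored quantity has magnitude $e^{O(\Lambda)}$. The algorithm aborts if this range or its query budget is exceeded.

Round the stored values and full vectors, including partial sums, to a net of accuracy $e^{-C'\Lambda}$. This costs $O(\Lambda)$ bits per coordinate, as does the rounding of the sketches. For large $C'$:

- Both inequalities in (A.10) hold with error $\bar\delta=400\delta$.
- Rounding $z$ changes $\|z-x_*\|^2$ by at most $(a/\theta)^2/2$ per step.
- The stored output is within $\varepsilon/8$ in value of the best query.

**Null steps.** The invariant $F(x)\le V$ holds initially and is preserved by (A.10). Suppose $\ell\ge f_*+\varepsilon/4$, so that $\ell\ge F(x_*)$. Convexity gives $F(q)\le(1-\theta)V+\theta\ell$. Since $q-y=\theta(x_*-z)$, (A.10) implies that every null step has
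$$\langle\bar g,z-x_*\rangle>(a/\theta)\|\bar g\|.$$
After rounding, such a step decreases $\|z-x_*\|^2$ by at least $(a/\theta)^2/2$. This cannot happen $n_0$ times. Thus $\ell_-\le f_*+\varepsilon/4$ throughout.

**Descent steps.** A descent step replaces $V-\ell$ by at most $(1-\theta)(V-\ell)+2\bar\delta$. Initially $V-\ell\le2GR$, and $\theta\ge1200\sqrt{pb}=8\bar\delta/\varepsilon$. After $n_1$ descent steps,
$$v-\ell\le V-\ell\le2GR\,e^{-\theta n_1}+2\bar\delta/\theta\le\varepsilon/2.$$
Thus the best queried value is always at most $\ell_++\varepsilon/2$. At termination it is at most $f_*+7\varepsilon/8$, and the stored output has error at most $\varepsilon$. □

### A.4 REMOVING A FRESH COMBINATION REQUIRES MEMORY

The auxiliary notation in the last two subsections is independent of Section 4.

Let $U\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries. Independently draw $w\sim N(0,I_d/d)$ and $\beta\sim N(0,I_k/k)$. Set
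$$v=w+U\beta,\qquad \alpha=1000\sqrt{K/k}.$$
Call a vector $t$ in the unit ball *clean* if $|\langle t,w\rangle|\ge\alpha/2$ and $\|U^\top t\|\le\alpha/160$.

**Lemma A.4 (No clean vector).** *Let $k$ be sufficiently large, $K\ge1$, and $d\ge k^3$. Fix a subspace $\mathcal K\subset\mathbb R^k$ of dimension at most $k/4$. Let a message of at most $Kd$ bits be computed from $U$. Suppose a list of at most $J=(2k)^k$ vectors in the unit ball is computed from the message, from $v$, and from the restriction $U|_{\mathcal K}$. Then the list contains a clean vector with probability at most $3\cdot4^{-k}$.*

*Proof.* Let $P(U)$ be the conditional probability of success given $U$. It suffices to show that $\Pr[P(U)\ge2\cdot4^{-k}]\le4^{-k}$.

Draw $A=\lfloor k/4\rfloor$ independent copies $(w_i,\beta_i)$ with the same $U$, and set $v_i=w_i+U\beta_i$. Let $e_i$ be the component of $\beta_i$ orthogonal to $\mathcal K+\operatorname{span}(\beta_1,\dots,\beta_{i-1})$. The orthogonal complement has dimension at least $k/2$. The bound $\Pr[\chi_N^2\le xN]\le(ex)^{N/2}$ shows that $\|e_i\|<1/40$ has conditional probability at most $4^{-k}$.

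Let $\mathcal E$ be the event that all copies succeed and all $\|e_i\|\ge1/40$. Conditioning on $U$ and exposing the copies in order gives
$$\Pr[\mathcal E]\ge4^{-kA}\,\Pr[P(U)\ge2\cdot4^{-k}]. \tag{A.11}$$

For an upper bound, replace the message by a fixed string. Condition on $\beta_1,\dots,\beta_A$ with all $\|e_i\|\ge1/40$, and define
$$Y_i=w_i-Ue_i/\|e_i\|^2.$$
The vector $Y_i$ is uncorrelated with $v_i$, because $\langle e_i,\beta_i\rangle=\|e_i\|^2$. By the orthogonality defining $e_i$, it is also uncorrelated with $U|_{\mathcal K}$ and with $v_j,Y_j$ for $j<i$. These variables are jointly Gaussian, so $Y_i$ is independent of all of them together. Its covariance is at most $1601I_d/d$.

A clean vector for copy $i$ satisfies
$$|\langle t,Y_i\rangle|\ge\alpha/2-40\alpha/160=\alpha/4.$$
Given the variables just listed, the $i$th list is fixed. It contains a vector satisfying this inequality with probability at most $2J\exp(-\alpha^2d/51232)$. Multiply these bounds, use $A\ge k/8$, and sum over the possible messages:
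$$\Pr[\mathcal E]\le2^{Kd}(2J)^Ae^{-2.4Kd}\le(2J)^Ae^{-d}.$$
Now $4^{kA}(2J)^A=e^{O(k^2\log k)}$ and $d\ge k^3$. Comparison with (A.11) completes the proof. □

### A.5 PROOF OF THEOREM 2

We use random instances and fix the optimizer's random string.

**The linear term.** Let $f(x)=G\max_{i\le r}|x_i-\vartheta_i|$, where $\vartheta$ is uniform on $\frac{R}{2r^{3/2}}\{1,\dots,2r\}^r$. This function belongs to $\mathcal F$, and an $\varepsilon$-optimal point determines $\vartheta$. Select subgradients of the form $\pm G$ times a coordinate vector. Given the query, an answer is determined by an index, a sign, and one coordinate of $\vartheta$, so it takes at most $4r^2$ values. Success in $T$ queries requires $(4r^2)^T\ge\frac23(2r)^r$, and hence $T\ge r/5$.

Let $n=\lfloor c_1(\kappa r/K)^{1/3}\rfloor$ for a small absolute constant $c_1$. If $n<2$, the linear bound proves the theorem. Assume $n\ge2$. Then $\kappa\ge1/r$, and $n\le c_1\sqrt r$ shows that $r$ exceeds any prescribed constant.

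**The instance.** Rescale so that $R=1$ and $\varepsilon=1/(8\sqrt n)$. Set
$$k=\lfloor r/2\rfloor,\qquad \gamma=\varepsilon/n,\qquad \lambda=\varepsilon/\sigma=\kappa^{-1/2},\qquad \alpha=1000\sqrt{K/k}.$$
For small $c_1$,
$$n\le k/8,\qquad \gamma\ge14\alpha\lambda,\qquad \alpha\sqrt n\le4\lambda. \tag{A.12}$$
The second inequality follows from $n^3\le c_1^3\kappa r/K$. The third follows from $n\kappa\le c_1r/K$, which uses $\kappa\le\sqrt{r/K}$.

Draw $U=[u_1,\dots,u_k]$ and independent pairs $(w_j,\beta_j)_{j\le n}$ as in Appendix A.4. Put $v_j=w_j+U\beta_j$. Define links, penalties, and walls by
$$A_j(x)=\langle v_j,x\rangle-j\gamma,\qquad B_i(x)=r^2|\langle u_i,x\rangle|-4\varepsilon,\qquad H(x)=\sigma(\|x\|-1)-4\varepsilon,$$
$$W_j(x)=\frac\sigma2\max\Big\{\langle z,x\rangle-\frac\lambda2\|z\|^2:\ \|z\|\le1,\ |\langle z,w_i\rangle|\le\alpha\text{ for all }i<j\Big\}-4\varepsilon.$$
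The maximizer $z$ is unique, and $\nabla W_j(x)=\sigma z/2$. The objective and its truncations are
$$f=\max\{-3\varepsilon,\ H,\ B_1,\dots,B_k,\ W_{n+1},\ A_1,\dots,A_n\},$$
$$f_j=\max\{-3\varepsilon,\ H,\ B_1,\dots,B_k,\ W_j,\ A_1,\dots,A_j\}.$$
Each oracle returns the minimum-norm subgradient of the first maximal piece in the displayed order.

Run the optimizer for $n-1$ stages of $q=\lfloor k/8\rfloor$ queries, answering stage $j$ with $f_j$. We will show that, with probability at least $0.9$, this is also its run on $f$ and its output is not $\varepsilon$-optimal.

**A typical event.** Let $\iota=d^{-1/4}$. Stage $j$ is independent of $w_{j+1},\dots,w_n$. Gaussian tail bounds therefore give all of the following with probability at least $0.95$:

- Every entry of the Gram matrix of the vectors $u_i,w_j$ is within $\iota$ of the identity, and all $\|\beta_j\|\le2$.
- For each stage-$j$ query $x$, with maximizer $z$ in $W_j(x)$, and each $i>j$, we have $|\langle w_i,x\rangle|\le\iota\|x\|$ and $|\langle w_i,z\rangle|\le\iota$.
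- The output satisfies $|\langle w_n,\hat x\rangle|\le\iota\|\hat x\|$.

Below, $o(1)$ denotes a quantity bounded by $\iota$ times a fixed power of $r$. It is negligible when $d\ge(2r)^C$.

On this event $f\in\mathcal F$. Indeed, take the span of all $u_i,w_j$ as the coarse space, which has dimension at most $r$. Only $H$ and $W_{n+1}$ have subgradients outside it, and these have norm at most $\sigma$. All other subgradients have norm at most $2r^2\le G$. At $x_*=-\sum_jw_j/(2\sqrt n)$ we have $\|x_*\|\le1$, and by (A.12),
$$W_{n+1}(x_*)\le\sigma\alpha\sqrt n/4-4\varepsilon\le-3\varepsilon.$$
The other nonconstant pieces are at most $-4\varepsilon+o(1)$ there. Hence $x_*$ is a minimizer and $f_*=-3\varepsilon$. Also $f(0)=-\gamma$.

**A discrepancy produces a clean vector.** Let $x$ be a stage-$j$ query and put $\varphi=f_j(x)$. Let $x'$ be its component orthogonal to $w_1,\dots,w_{j-1}$, and define
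$$t(x)=x'/\max\{\lambda,\|x'\|\}.$$
The pieces $H$ and $B_i$ imply
$$\|x\|\le1+(\varphi+4\varepsilon)/\sigma,\qquad\|U^\top x\|\le r^{-3/2}(\varphi+4\varepsilon). \tag{A.13}$$
Since $W_{n+1}\le W_j$, the answers of $f$ and $f_j$ can differ only in the following two cases.

*Case 1: $A_i(x)\ge\varphi$ for some $i>j$.* Then $\varphi\le\iota\|x\|+2\|U^\top x\|-\gamma$. Substituting (A.13) gives $\varphi<0$. Consequently $\|x\|\le1+4\lambda$ and $\|U^\top x\|\le4\varepsilon r^{-3/2}\le\gamma/100$.

The inequality $A_j(x)\le A_i(x)$ now gives $\langle w_j,x\rangle\le-\gamma/2$. By near-orthogonality, $|\langle w_j,x'\rangle|\ge\gamma/3$. Testing $z=x'/\|x'\|$ in $W_j(x)<0$ gives $\|x'\|\le9\lambda$. By (A.12),
$$|\langle w_j,t(x)\rangle|\ge\gamma/(27\lambda)\ge\alpha/2.$$

*Case 2: $W_j(x)=\varphi$, and its maximizer $z$ is infeasible for $W_{n+1}$.* On the typical event, this forces $|\langle z,w_j\rangle|>\alpha$. From $H(x)\le W_j(x)\le\sigma\|x\|/2-4\varepsilon$ we obtain $\|x\|\le2$ and $\varphi+4\varepsilon\le\sigma$.

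The optimality conditions for $z$ give $x-\mu z\in\operatorname{span}(w_1,\dots,w_{j-1})$ for some $\mu\ge\lambda$. The component of $z$ orthogonal to this span is $x'/\mu$, so also $\mu\ge\|x'\|$. Hence
$$|\langle w_j,t(x)\rangle|\ge|\langle w_j,x'\rangle|/\mu\ge\alpha-o(1)\ge\alpha/2.$$

In both cases, (A.13) and near-orthogonality give
$$\|U^\top t(x)\|\le r^{-3/2}(\sigma+4\varepsilon)/\lambda+o(1)\le2/r\le\alpha/160,$$
where we used $\sigma=\varepsilon\sqrt\kappa$ and $\kappa\le\sqrt r$. Thus $t(x)$ is clean for $w_j$.

**Clean vectors are unlikely.** This step does not condition on the typical event. Fix a stage $j$ and condition only on $(w_i,\beta_i)_{i<j}$. The state at the start of the stage is then a message of at most $Kd$ bits computed from $U$.

For $I\subset\{1,\dots,k\}$ with $|I|\le q$, let $\mathcal K_I$ be spanned by $\beta_1,\dots,\beta_{j-1}$ and the coordinate vectors indexed by $I$. Its dimension is at most $k/4$.

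Suppose that all penalties $B_i$ returned during the stage have $i\in I$. Once we specify which piece answers each query, the stage can be simulated from the message, $v_j$, and $U|_{\mathcal K_I}$. Enumerating these specifications gives a list of at most $q(k+n+3)^q\le(2k)^k$ vectors that contains every $t(x)$ from the stage.

Apply Lemma A.4 to each of the at most $2^k$ fixed sets $I$ and to each stage. The probability that any stage produces a clean vector is at most $3n2^{-k}\le0.05$.

**The output.** With probability at least $0.9$, we therefore have $f\in\mathcal F$, and the staged run coincides with the run on $f$. Suppose that $f(\hat x)\le-2\varepsilon$ on this event. The pieces $H$ and $B_i$ give $\|\hat x\|\le1+2\lambda$ and $\|U^\top\hat x\|\le2\varepsilon r^{-3/2}$. Then
$$A_n(\hat x)\ge-\varepsilon-4\varepsilon r^{-3/2}-o(1)>-2\varepsilon,$$
a contradiction. Hence $f(\hat x)>f_*+\varepsilon$.

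This holds for every random string. An optimizer that solves $\mathcal F$ must therefore make more than $(n-1)\lfloor k/8\rfloor\ge c\,r(\kappa r/K)^{1/3}$ queries. Together with $T\ge r/5$, this proves the theorem. □
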